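# One Inequality for No-Regret Dynamics in the Fenchel Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Abernethy and Levy showed that gradient descent, the Frank–Wolfe method and Nesterov's accelerated methods arise when two online learners play the Fenchel game, and that the learners' regrets yield the convergence rates. Their proof rests on regret bounds for ten learning strategies. We replace these bounds by one telescoping inequality, which applies to either player and to either order of play. Each of the principal rates then takes a few lines. The same argument covers all sixteen of their convergence theorems, four of which need a correction as printed.

## 1 Introduction

We consider the problem of minimizing a convex function over a convex set $\mathcal K\subseteq\mathbb R^d$ using first-order queries. Wang, Abernethy and Levy [1] turn this problem into a zero-sum game, the *Fenchel game*, and let two online learners play it. Their main result has two parts.

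- The *reduction* [1, Theorem 2] bounds the error of the averaged play by the sum of the two average regrets.
- The *rates* [1, Tables 1 and 2] say that particular pairs of learners reproduce the standard first-order methods, and several new ones, with the expected speed of convergence.

We give a self-contained proof of both parts.

Almost all the work in [1] goes into the rates. Six strategies are analyzed through an inductive bound for optimistic follow-the-regularized-leader, and four more are analyzed one at a time. The analysis also imports a stability lemma for minimizers, the duality between smoothness and strong convexity, and a regret theorem for curved sets.

Our proof starts from a common description of the ten strategies. Each keeps a nonnegative function, which we call its *memory*, and minimizes the memory plus a guess of the coming loss. In each round it is charged for the effect of a wrong guess and credited with the value of its memory at the point it plays. The player who moves second guesses correctly. A convergence proof therefore only has to estimate the first mover's charge. Acceleration occurs when the second mover's credit covers that charge. Table 1 lists the cases.

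**Table 1.** The methods of [1]. A guess $p_t$ means that the $y$-player moves first, and a guess $q_t$ means that the $x$-player does.

| Method | Theorem in [1] | $x$-memory | $y$-memory | Guess | Theorem here |
|---|---|---|---|---|---|
| Frank–Wolfe and two variants | 4, 5, 6 | none | full | $p_t=\bar x_{t-1}$ | 3, 4, 5 |
| Averaged gradient descent | 7, 8 | Bregman | none | $q_t=0$ | 6 |
| Cumulative gradient descent | 10 | Bregman | full | $q_t=0$ | 6 |
| Single-call extra-gradient | 9 | Bregman | none | $q_t=y_{t-1}$ | 7 |
| Heavy Ball | 12 | Bregman | full | $p_t=\bar x_{t-1}$ | 8 |
| Nesterov 1-memory, accelerated proximal | 14, 16 | Bregman | full | $p_t=x_{t-1}$ | 9 |
| Nesterov ∞-memory, linear rate | 15, 18 | full | full | $p_t=x_{t-1}$ | 9, 10 |
| Boundary Frank–Wolfe | 20 | full | none | $q_t=0$ | 11 |
| Gauge Frank–Wolfe | 22, 23 | full | full | $p_t=x_{t-1}$ | 12 |
| Optimistic mirror descent | 24 | Bregman | full | $q_t=y_{t-1}$ | 13 |

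The simplification concerns the result as a whole. The reduction alone has a folklore proof of a few lines, which we reproduce and cannot shorten. For one accelerated method alone, we use the same few inequalities as the shortest existing proofs, which are credited in Section 3.4. The gain is that one argument serves both players and every row of the table.

Where the iterative and game descriptions of an algorithm in [1] disagree, we follow the game description. Appendix B shows that four statements there cannot hold as printed, and explains the corrected forms that we prove.

## 2 Preliminaries

### 2.1 Facts from convex analysis

Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and let $\Delta$ be the diameter of $\mathcal K$. As in [1], we assume that the objective has a minimizer $x^*$ on $\mathcal K$ and that the minimizers defining each algorithm exist.

**Smoothness.** Write $D_f(x,z)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Integration along a segment then gives
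$$D_f(x,z)\le \tfrac L2\|x-z\|^2. \tag{1}$$

**Growth.** We say that $H$ has *growth $\sigma$ at $v$* if
$$H(u)\ge H(v)+\tfrac\sigma2\|u-v\|^2\qquad\text{for all }u\in\mathcal K.$$
A $\sigma$-strongly convex function has growth $\sigma$ at its minimizer $v$. Indeed,
$$H(v)\le H(v+\theta(u-v))\le(1-\theta)H(v)+\theta H(u)-\tfrac\sigma2\theta(1-\theta)\|u-v\|^2,$$
and we may subtract $H(v)$, divide by $\theta$ and let $\theta\to0$.

**Strongly convex sets.** The set $\mathcal K$ is *$\lambda$-strongly convex* if, for all $u,v\in\mathcal K$ and $\theta\in[0,1]$, it contains the ball with center $v+\theta(u-v)$ and radius $\frac\lambda2\theta(1-\theta)\|u-v\|^2$. On such a set, $\langle s,\cdot\rangle$ has growth $\lambda\|s\|_*$ at its minimizer $v$. To see this, compare $\langle s,v\rangle$ with the minimum over that ball, divide by $\theta$ and let $\theta\to0$.

### 2.2 Zero-sum games and the Fenchel game

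Let $\mathcal X,\mathcal Y$ be convex sets, and let $g:\mathcal X\times\mathcal Y\to\mathbb R$ be convex in $x$ and concave in $y$. Put $F(x)=\sup_y g(x,y)$ and $V^*=\inf_xF(x)$. A pair $(\hat x,\hat y)$ is an *$\epsilon$-equilibrium* if
$$V^*-\epsilon\le\inf_x g(x,\hat y)\le V^*\le F(\hat x)\le V^*+\epsilon.$$
The two middle inequalities hold for every pair.

Now let $f$ and $\psi$ be convex on $\mathcal K$, and suppose that $f$ has a subgradient at every point of $\mathcal K$. Put $f^*(y)=\sup_{x\in\mathcal K}\{\langle x,y\rangle-f(x)\}$. The *Fenchel game* has $\mathcal X=\mathcal K$, $\mathcal Y=\operatorname{dom}f^*$ and
$$g(x,y)=\langle x,y\rangle-f^*(y)+\psi(x).$$
The definition of $f^*$ gives
$$\langle z,y\rangle-f^*(y)\le f(z),\quad\text{with equality exactly when }y\in\partial f(z). \tag{2}$$
Hence $F=f+\psi$. The $y$-player will only play subgradients, as in [1], and it takes the gradient when $f$ is differentiable. Unless stated otherwise, $\psi=0$.

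## 3 No-regret learning with a memory

### 3.1 Weighted regret

A learner that plays $w_1,\dots,w_T$ against losses $h_1,\dots,h_T$ has regret
$$\mathrm{Reg}(u)=\sum_{t=1}^T\big(h_t(w_t)-h_t(u)\big),\qquad \mathrm{Reg}=\sup_u\mathrm{Reg}(u).$$
In a game with weights $\alpha_t>0$, the $x$-player's loss is $\alpha_tg(\cdot,y_t)$ and the $y$-player's loss is $-\alpha_tg(x_t,\cdot)$. We write
$$A_t=\sum_{s\le t}\alpha_s,\qquad \tau_t=\frac{\alpha_t}{A_t},\qquad \bar x_t=\frac1{A_t}\sum_{s\le t}\alpha_sx_s,$$
and define $\bar y_t$ likewise. We set $A_0=0$ and $\bar x_0=x_0$, where $x_0$ is an initial point.

### 3.2 From regret to equilibrium

**Theorem 1** (the reduction). *For any sequence of plays, $(\bar x_T,\bar y_T)$ is an $\epsilon$-equilibrium with $\epsilon=(\mathrm{Reg}^x+\mathrm{Reg}^y)/A_T$. In particular, $F(\bar x_T)-\inf F\le\epsilon$. Moreover, for each $u\in\mathcal X$,*
$$A_T\big(F(\bar x_T)-F(u)\big)\le \mathrm{Reg}^x(u)+\mathrm{Reg}^y. \tag{3}$$

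*Proof.* The realized losses cancel, so Jensen's inequality gives
$$\mathrm{Reg}^x(u)+\mathrm{Reg}^y(y)=\sum_t\alpha_t\big(g(x_t,y)-g(u,y_t)\big)\ge A_T\big(g(\bar x_T,y)-g(u,\bar y_T)\big).$$
Taking suprema shows that the interval $[\inf_ug(u,\bar y_T),F(\bar x_T)]$, which contains $V^*$, has length at most $\epsilon$. For (3), take the supremum over $y$ only and use $g(u,\bar y_T)\le F(u)$. ∎

This argument is standard [2, 3]. The form (3) remains useful on unbounded domains, where $\mathrm{Reg}^x$ may be infinite.

### 3.3 One bound for ten strategies

A *memory* for the losses $h_t$ is a sequence of functions $P_0,P_1,\ldots\ge0$ such that
$$P_t\le H_t-\inf H_t,\qquad\text{where }H_t=P_{t-1}+h_t \tag{4}$$
and $\inf H_t$ is finite. The *excess* of an action $w_t$ is $e_t=H_t(w_t)-\inf H_t$.

**Lemma 1.** *For any memory, any actions and any $u$,*
$$\mathrm{Reg}(u)\le P_0(u)+\sum_{t=1}^T\big(e_t-P_{t-1}(w_t)\big).$$

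*Proof.* Substituting $\inf H_t=H_t(w_t)-e_t$ in (4) gives
$$h_t(w_t)-h_t(u)\le P_{t-1}(u)-P_t(u)+e_t-P_{t-1}(w_t).$$
Sum over $t$ and use $P_T\ge0$. ∎

We use three memories. Here $\gamma>0$ is a step size.

1. **No memory.** Take $P_t=0$.
2. **Full memory.** Take $P_0=(R-\min R)/\gamma$ for a regularizer $R$, possibly zero, and take equality in (4). Then $P_t$ is the regularized cumulative loss minus its minimum, and $e_t=P_t(w_t)$.
3. **Bregman memory.** For a differentiable convex $\phi$ and convex losses, take $P_t=D_\phi(\cdot,v_t)/\gamma$, where $v_0$ is given and $v_t$ minimizes $H_t$.

Only the third needs a check. The function $H_t-P_t$ is $h_t$ plus an affine function, so it is convex. Since $\nabla P_t(v_t)=0$, it has the same directional derivatives at $v_t$ as $H_t$. It is therefore minimized at $v_t$, where its value is $\inf H_t$. This is (4).

Every learner below forms a guess $\hat h_t$ of its loss and plays a minimizer of $P_{t-1}+\hat h_t$. The strategies of [1] are the following special cases, with linear losses for OptimisticMD.

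| Memory | $\hat h_t=0$ | $\hat h_t$ is a hint | $\hat h_t=h_t$ |
|---|---|---|---|
| none | | | BestResp⁺ |
| full | FTL, FTRL | OptimisticFTL, OptimisticFTRL | FTL⁺, FTRL⁺ |
| Bregman | OMD | OptimisticMD | OMD⁺ |

*Remark.* We will not need the master bound [1, Lemma 3], but it follows at once. With full memory, let $v_t$ minimize $P_t$. Let $\sigma_{t-1}$ and $\hat\sigma_t$ be strong convexity moduli of $P_{t-1}$ and $P_{t-1}+\hat h_t$. Growth at their minimizers gives $P_{t-1}(w_t)\ge\frac{\sigma_{t-1}}2\|w_t-v_{t-1}\|^2$ and
$$e_t\le(h_t-\hat h_t)(w_t)-(h_t-\hat h_t)(v_t)-\tfrac{\hat\sigma_t}2\|w_t-v_t\|^2.$$
Inserting these in Lemma 1 produces the four terms of that bound.

### 3.4 The two orders of play

We return to the Fenchel game. Let $P_t$ be the $x$-player's memory and $Q_t$ the $y$-player's. The latter is either zero or full with $Q_0=0$. In the full case, (2) gives
$$Q_t(y)=A_t\big(f(\bar x_t)+f^*(y)-\langle\bar x_t,y\rangle\big),\qquad\text{so}\qquad Q_t(\nabla f(z))=A_tD_f(\bar x_t,z). \tag{5}$$

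Suppose that this player guesses that $x_t$ will be $p_t\in\mathcal K$. Up to a constant, it then minimizes $A_t(f^*(y)-\langle z_t,y\rangle)$, where
$$z_t=(1-\tau_t)\bar x_{t-1}+\tau_tp_t.$$
By (2), it plays $y_t\in\partial f(z_t)$. The guesses $p_t=\bar x_{t-1}$, $x_{t-1}$ and $x_t$ give FTL, OptimisticFTL and FTL⁺, respectively. A $y$-player that has no memory and moves second plays $y_t\in\partial f(x_t)$.

Write $\mathrm{err}_T=F(\bar x_T)-F(x^*)$.

**Theorem 2.** *For any plays,*
$$A_T\,\mathrm{err}_T\le P_0(x^*)+\sum_{t=1}^T\big(e^x_t+e^y_t-P_{t-1}(x_t)-Q_{t-1}(y_t)\big). \tag{6}$$
*A player that moves second, and so uses its true loss, has zero excess. The first mover's excess is bounded as follows.*

*(a) If $f$ satisfies (1) on $\mathcal K$, and the $y$-player has full memory and guesses $p_t$, then*
$$e^y_t\le\frac{L\alpha_t^2}{2A_t}\|x_t-p_t\|^2.$$

*(b) If $\psi=0$, the $x$-player guesses that $y_t$ will be $q_t$, and $P_{t-1}+\alpha_t\langle q_t,\cdot\rangle$ has growth $\sigma>0$ at $x_t$, then*
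$$e^x_t\le\frac{\alpha_t^2}{2\sigma}\|y_t-q_t\|_*^2.$$

*Proof.* Apply Lemma 1 to both regrets in (3) to get (6). The second mover minimizes its own $H_t$, so its excess vanishes.

For (a), equation (5) gives $e_t^y=Q_t(y_t)=A_tD_f(\bar x_t,z_t)$. Now use (1) and $\bar x_t-z_t=\tau_t(x_t-p_t)$.

For (b), the growth assumption gives, for all $u\in\mathcal K$,
$$H_t(x_t)-H_t(u)\le\alpha_t\|y_t-q_t\|_*\|x_t-u\|-\tfrac\sigma2\|x_t-u\|^2.$$
Maximize the right side over $\|x_t-u\|$. ∎

When the $y$-player moves first, the dynamics are
$$x_t\in\operatorname*{argmin}_{x\in\mathcal K}\big\{P_{t-1}(x)+\alpha_t\langle\nabla f(z_t),x\rangle+\alpha_t\psi(x)\big\},\qquad \bar x_t=(1-\tau_t)\bar x_{t-1}+\tau_tx_t. \tag{7}$$
The iterative form of each such method can be read off from (7).

From now on, $\phi$ and any nonzero $R$ are 1-strongly convex. We take $v_0=x_0$ for Bregman memory. For full memory we take $x_0=\operatorname{argmin}_{\mathcal K}R$, as the proofs in [1] do. In both cases, if the $x$-player moves second, then $P_{t-1}$ is $(1/\gamma)$-strongly convex and has minimum zero at $x_{t-1}$. Hence
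$$P_{t-1}(x_t)\ge\tfrac1{2\gamma}\|x_t-x_{t-1}\|^2. \tag{8}$$

**Related regret bounds.** Condition (4) is of the type used in Nesterov's estimate sequences [4]. With full memory, Lemma 1 is a form of McMahan's strong FTRL lemma [5], also found in [3]. For Bregman memory, (4) is the three-point inequality of Chen and Teboulle [6]. Common treatments of mirror descent and FTRL appear in [5, 7, 8].

**Related proofs of the rates.** Cancelling one player's regret against the other's is the mechanism of [1], which builds on Rakhlin and Sridharan [9]. The $y$-player's contribution to (6) is $A_tD_f(\bar x_t,z_t)-A_{t-1}D_f(\bar x_{t-1},z_t)$. The same expression appears in the perturbed duality of Gutman and Peña [10], which is the closest unified analysis; see also Diakonikolas and Orecchia [11]. Its case $z_t=\bar x_t$ is the refinement by Joulani et al. [12] of Cutkosky's anytime conversion [13]. Yan, Zhao and Zhou [14] give a conversion for $p_t=x_{t-1}$.

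For Nesterov's method alone, the shortest proofs we know are Tseng's [15] and the reading of acceleration as gradient descent on a contracted objective ([16, §4.5]; compare [17]). To our knowledge, each of these analyses covers only part of Table 1.

## 4 Recovering the classical algorithms

### 4.1 Frank–Wolfe and two variants

Let the $y$-player move first with $p_t=\bar x_{t-1}$, and give the $x$-player no memory. By (7), $x_t$ minimizes $\langle\nabla f(\bar x_{t-1}),\cdot\rangle$ over $\mathcal K$. This is the Frank–Wolfe method with step $\tau_t$.

For $\alpha_t=t$ we have $A_t=t(t+1)/2$ and $\tau_t=2/(t+1)$, and for any guess Theorem 2(a) gives
$$e_t^y\le L\|x_t-p_t\|^2. \tag{9}$$

**Theorem 3.** *If $f$ is $L$-smooth and $\alpha_t=t$, then $\mathrm{err}_T\le 2L\Delta^2/(T+1)$.*

*Proof.* By (6) and (9), $A_T\,\mathrm{err}_T\le TL\Delta^2$. ∎

The *adaptive* variant uses the weights $\alpha_t=\|x_t-\bar x_{t-1}\|^{-2}$. It stops if $x_t=\bar x_{t-1}$, since that point is then optimal.

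**Theorem 4.** *In the Euclidean norm, let $f$ be $L$-smooth, let $\mathcal K$ be $\lambda$-strongly convex, and let $\|\nabla f\|\ge B$ on $\mathcal K$. The adaptive variant satisfies*
$$\mathrm{err}_T\le\tfrac32L\Delta^2\,T\,(1+\lambda B/L)^{1-T}.$$

The *incremental* variant applies to $f=\frac1n\sum_if_i$. It stores one gradient of each $f_i$, initially taken at $x_0$. In round $t$ it refreshes one of them at $\bar x_{t-1}$, in cyclic order, and uses their average in place of $\nabla f(\bar x_{t-1})$. As in the proof in [1], each $f_i$ is assumed $L$-smooth.

**Theorem 5.** *The incremental variant satisfies $\mathrm{err}_T\le(n+\frac12)L\Delta^2(1+\log T)/T$ when $\alpha_t=1$, and $\mathrm{err}_T\le(4n+2)L\Delta^2/(T+1)$ when $\alpha_t=t$.*

Both theorems are proved in Appendix A.

### 4.2 Averaged and cumulative gradient descent

Let $\alpha_t=1$, and let the $x$-player move first with Euclidean Bregman memory and $q_t=0$. Then $x_1=x_0$ and $x_{t+1}=\Pi_{\mathcal K}(x_t-\gamma y_t)$.

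A $y$-player with no memory plays $y_t\in\partial f(x_t)$, which gives averaged gradient descent. With full memory it plays $y_t\in\partial f(\bar x_t)$, which gives cumulative gradient descent.

**Theorem 6.** *Let $r\ge\|x_0-x^*\|$.*

*(i) If $\|y_t\|\le G$ for all $t$ and $\gamma=r/(G\sqrt T)$, both methods satisfy $\mathrm{err}_T\le Gr/\sqrt T$.*

*(ii) If $f$ is $L$-smooth, $\mathcal K=\mathbb R^d$ and $\gamma=1/(2L)$, averaged gradient descent satisfies $\mathrm{err}_T\le3Lr^2/(2T)$.*

*Proof.* Theorem 2 gives $T\,\mathrm{err}_T\le\frac{r^2}{2\gamma}+\frac\gamma2\sum_t\|y_t\|^2$, which proves (i). For (ii), inequality (1) gives $\frac\gamma2\|y_t\|^2\le f(x_t)-f(x_{t+1})$. These terms sum to at most $f(x_0)-f(x^*)\le Lr^2/2$. ∎

### 4.3 Single-call extra-gradient

Keep $\alpha_t=1$ and $y_t=\nabla f(x_t)$. Let the $x$-player have any Bregman memory and guess $q_t=y_{t-1}$, where $y_0=\nabla f(x_0)$. Thus $x_t$ and $v_t$ are the mirror steps from $v_{t-1}$ along $y_{t-1}$ and $y_t$, respectively.

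**Theorem 7.** *If $f$ is $L$-smooth and $\gamma\le1/(2L)$, then $\mathrm{err}_T\le D_\phi(x^*,x_0)/(\gamma T)$.*

*Proof.* Put $a_t=\gamma\|y_t-y_{t-1}\|_*$, $a_0=0$ and $b_t=\|x_t-v_{t-1}\|$. By Theorem 2(b), the sum in (6) is at most $\frac1{2\gamma}\sum_t(a_t^2-b_t^2)$.

Adding the growth inequalities of the two mirror steps gives $\|x_t-v_t\|\le a_t$. Hence
$$a_t\le\tfrac12\|x_t-x_{t-1}\|\le\tfrac12(b_t+a_{t-1}).$$
Therefore $a_t^2\le\frac12(b_t^2+a_{t-1}^2)$, and summing gives $\sum_ta_t^2\le\sum_tb_t^2$. ∎

This proof allows constraints, a case for which a regret-based proof was left open in [1]. The rate itself is known [18], and similar cancellations appear in [9].

### 4.4 Momentum and acceleration

In this subsection $f$ is $L$-smooth, $\alpha_t=t$, and the $y$-player moves first with full memory.

Suppose for a moment that $\mathcal K=\mathbb R^d$ and the $x$-player has Euclidean Bregman memory. Then $x_t=x_{t-1}-\gamma ty_t$. With $\bar x_{-1}=x_0$, we also have $x_{t-1}-\bar x_{t-1}=\frac{t-2}2(\bar x_{t-1}-\bar x_{t-2})$. So (7) becomes
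$$\bar x_t=\bar x_{t-1}+\frac{t-2}{t+1}(\bar x_{t-1}-\bar x_{t-2})-\frac{2\gamma t}{t+1}\nabla f(z_t).$$
For $p_t=\bar x_{t-1}$ we have $z_t=\bar x_{t-1}$, which is Heavy Ball. For $p_t=x_{t-1}$, the point $z_t$ is the sum of the first two terms on the right, which is Nesterov's first method. The next two theorems allow any $\mathcal K$.

**Theorem 8.** *With Euclidean Bregman memory, $p_t=\bar x_{t-1}$ and $\gamma=1/(8L)$,*
$$A_T\,\mathrm{err}_T\le4L\|x_0-x^*\|^2+L\sum_t\big(\|x_t-\bar x_{t-1}\|^2-4\|x_t-x_{t-1}\|^2\big).$$
*In particular, $\mathrm{err}_T=O(L\Delta^2/T)$.*

*Proof.* Insert (8) and (9) in (6). ∎

Now take $p_t=x_{t-1}$. With Bregman memory, (7) is Nesterov's 1-memory method, or the accelerated proximal method of [1] when $\psi\ne0$. With full memory it is Nesterov's ∞-memory method.

**Theorem 9.** *For any convex $\psi$ and any $\gamma\le1/(2L)$, these methods satisfy*
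$$\mathrm{err}_T\le\frac{2D}{\gamma\,T(T+1)},$$
*where $D=D_\phi(x^*,x_0)$ for Bregman memory and $D=R(x^*)-R(x_0)$ for full memory.*

*Proof.* By (9) and (8), $e_t^y\le L\|x_t-x_{t-1}\|^2\le P_{t-1}(x_t)$. So (6) gives $A_T\,\mathrm{err}_T\le P_0(x^*)=D/\gamma$. ∎

The step $\gamma=1/(4L)$ of [1] gives the bound $8LD/T^2$ obtained there. The step $\gamma=1/(2L)$ halves it.

### 4.5 The accelerated linear rate

Let the objective $F$ be $L$-smooth, and suppose that $F-\mu\phi$ is convex on $\mathcal K$, where $0<\mu\le L$. Take $f=F-\mu\phi$, $\psi=\mu\phi$ and $p_t=x_{t-1}$. Give the $x$-player full memory with $R=\phi$ and $\gamma=1$.

**Theorem 10.** *If $\alpha_1\le1/L$ and $\tau_t=\theta\le\frac12\sqrt{\mu/L}$ for $t\ge2$, then*
$$\mathrm{err}_T\le(1-\theta)^{T-1}\,\frac{\phi(x^*)-\phi(x_0)}{\alpha_1}.$$

*Proof.* Since $D_f\le D_F$, the function $f$ satisfies (1). The memory $P_{t-1}$ has growth $1+\mu A_{t-1}$ at $x_{t-1}$. By Theorem 2(a), we therefore have $e_t^y\le P_{t-1}(x_t)$ whenever $L\alpha_t^2/A_t\le1+\mu A_{t-1}$.

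For $t=1$ this says $L\alpha_1\le1$. For $t\ge2$ it follows from $L\theta^2\le\mu/4\le\mu(1-\theta)$. Now apply (6) with $A_T=\alpha_1(1-\theta)^{1-T}$. ∎

In [1], $\phi$ is also $L_\phi$-smooth and the parameters are
$$\alpha_1=\frac1{2L(1+L_\phi)},\qquad\theta=\frac12\sqrt{\frac{\mu}{L(1+L_\phi)}}.$$
These satisfy our hypotheses. Rates that do not involve $L_\phi$ are also known from other analyses [19].

## 5 The newer algorithms

### 5.1 Boundary Frank–Wolfe

Let $\alpha_t=1$. The $x$-player moves first with full memory, $R=0$ and $q_t=0$, and the $y$-player has no memory. Thus $x_t$ minimizes $\langle y_1+\dots+y_{t-1},\cdot\rangle$ over $\mathcal K$, and $y_t\in\partial f(x_t)$.

**Theorem 11.** *Let $\mathcal K$ be $\lambda$-strongly convex. Suppose that $\|y_t\|_*\le G$ and $\|\bar y_t\|_*\ge\rho>0$ for $t\le T$. Then*
$$\mathrm{err}_T\le\frac{G^2(5+\log T)}{2\lambda\rho T}.$$

*Proof.* For $t\ge2$, the memory $P_{t-1}$ has growth $\lambda\rho(t-1)$ at $x_t$. Theorem 2(b) gives $e_t^x\le G^2/(2\lambda\rho(t-1))$.

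For $t=1$, growth at $x_2$ gives
$$\tfrac\lambda2\|y_1\|_*\|x_1-x_2\|^2\le e_1^x\le\|y_1\|_*\|x_1-x_2\|.$$
Hence $\|x_1-x_2\|\le2/\lambda$ and $e_1^x\le2G/\lambda\le2G^2/(\lambda\rho)$. Sum these bounds in (6). ∎

Logarithmic regret on curved sets is due to Huang et al. [20]; see also Molinaro [21].

### 5.2 Gauge Frank–Wolfe

Let $\mathcal K$ be compact with the origin in its interior, and let $N(x)=\inf\{c>0:x\in c\mathcal K\}$ be its gauge. Assume that $N^2$ is $\lambda$-strongly convex. This is the property of $\lambda$-gauge sets that [1, Theorem 21] quotes from the literature and then uses.

The two gauge methods are the full-memory methods of Sections 4.4 and 4.5 with $R=\phi=N^2/\lambda$ and $x_0=0$. As observed in [1], homogeneity of $N$ reduces each step to one linear minimization and a scalar quadratic problem.

**Theorem 12.** *For an $L$-smooth objective and $1/(CL)\le\gamma\le1/(2L)$, the first method satisfies $\mathrm{err}_T\le2CL/(\lambda T^2)$. Under the hypotheses of Theorem 10, the second satisfies $\mathrm{err}_T\le(1-\theta)^{T-1}/(\lambda\alpha_1)$.*

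*Proof.* Apply Theorems 9 and 10, using $N(x^*)\le1$. ∎

### 5.3 Optimistic mirror descent with averaging

Take the $x$-player of Section 4.3, set $\alpha_t=t$, and give the $y$-player full memory. It then plays $y_t=\nabla f(\bar x_t)$.

**Theorem 13.** *If $f$ is convex and $L$-smooth on $\mathbb R^d$ and $\gamma=1/(4L)$, then $\mathrm{err}_T\le8LD_\phi(x^*,x_0)/(T(T+1))$.*

*Proof.* By (1), for every vector $v$,
$$0\le D_f(x+v,z)\le D_f(x,z)+\langle\nabla f(x)-\nabla f(z),v\rangle+\tfrac L2\|v\|^2.$$
Minimizing over $v$ gives the standard bound $D_f(x,z)\ge\|\nabla f(x)-\nabla f(z)\|_*^2/(2L)$. For $t\ge2$, Theorem 2(b) and (5) now give
$$e_t^x\le\frac{t^2}{8L}\|y_t-y_{t-1}\|_*^2\le\frac{A_{t-1}}{2L}\|y_t-y_{t-1}\|_*^2\le Q_{t-1}(y_t).$$
Also $e_1^x\le\frac L8\|x_1-x_0\|^2\le P_0(x_1)$. So the sum in (6) is nonpositive. ∎

This is the proof of Theorem 9 with the players exchanged. The same cancellation is used in [12].

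## Appendix A. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* The inequalities of Section 3 concern realized sequences, so they allow adaptive weights. Put $S=\sum_t(1-\tau_t)$. Lemma 1 and Theorem 2(a) give $\mathrm{Reg}^y\le\frac L2(T-S)$.

Since $\alpha_t\|x_t-\bar x_{t-1}\|^2=1$, the usual update formula for a weighted variance reads
$$\alpha_t\|x_t-x^*\|^2=A_t\|\bar x_t-x^*\|^2-A_{t-1}\|\bar x_{t-1}-x^*\|^2+(1-\tau_t).$$
Thus $\sum_t\alpha_t\|x_t-x^*\|^2\ge S$. The function $\langle y_t,\cdot\rangle$ has growth $\lambda B$ at $x_t$, so $\mathrm{Reg}^x(x^*)\le-\lambda BS/2$. By (3),
$$0\le A_T\,\mathrm{err}_T\le\tfrac L2(T-S)-\tfrac{\lambda B}2S.$$
Hence $S\le T/(1+\lambda B/L)$ and $\mathrm{err}_T\le LT/(2A_T)$. For $T\ge2$, the AM–GM inequality gives
$$\frac{A_1}{A_T}=\prod_{t=2}^T(1-\tau_t)\le\Big(\frac S{T-1}\Big)^{T-1}\le3(1+\lambda B/L)^{1-T}.$$
Finally, $1/A_1\le\Delta^2$, which also settles the case $T=1$. ∎

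*Proof of Theorem 5.* In the analysis, let the $y$-player use the exact gradient $y_t=\nabla f(\bar x_{t-1})$. Regard the stored average as the $x$-player's guess $q_t$.

Each stored gradient was taken at some $\bar x_s$ with $\max(0,t-n)\le s<t$. Since the weights are nondecreasing,
$$\|\bar x_{t-1}-\bar x_s\|\le(1-A_s/A_t)\Delta\le n\tau_t\Delta.$$
As $x_t$ minimizes $\langle q_t,\cdot\rangle$, we get $e_t^x\le\alpha_t\|y_t-q_t\|_*\Delta\le nL\Delta^2\alpha_t^2/A_t$. Theorem 2 then gives
$$A_T\,\mathrm{err}_T\le(n+\tfrac12)L\Delta^2\sum_t\alpha_t^2/A_t.$$
The sum is at most $1+\log T$ when $\alpha_t=1$, and at most $2T$ when $\alpha_t=t$. ∎

## Appendix B. Four corrections to the printed statements

**Theorem 5 of [1]** states the rate $O(\exp(-\lambda BT/L))$. Our Theorem 4 has $\log(1+\lambda B/L)$ in place of $\lambda B/L$, and a factor $T$. The printed rate fails when $\lambda B/L$ is large.

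Let $\mathcal K$ be the unit disc centered at $(0,1)$, and let $f(a,b)=\frac q2a^2+b$ with $q=1/20$. Then $\lambda=B=1$, $L=q$ and $\min f=0$. Write $\bar x_t=(a_t,b_t)$ and start at $(1,1)$. We have
$$x_t=(-qa_{t-1}/s,\;1-1/s),\qquad s=(1+q^2a_{t-1}^2)^{1/2}.$$
We claim that $0\le b_t\le|a_t|$ and $q/2\le|a_t/a_{t-1}|\le q$. If this holds before round $t$, then $|a_{j-1}|\le\|x_j-\bar x_{j-1}\|\le2|a_{j-1}|$ for $j\le t$. Summing a geometric series gives $1-\tau_t\le A_{t-1}/\alpha_t\le8q^2$. Therefore
$$-a_t/a_{t-1}=\tau_tq/s-(1-\tau_t)\in[q/2,q],\qquad b_t\le9q^2|a_{t-1}|\le|a_t|.$$
This proves the claim. It follows that $\mathrm{err}_T\ge40^{-2T-1}$, which is not $O(\exp(-20T))$.

**Theorem 18 of [1]** has the factor $\exp(-\theta T)$, whereas its proof and our Theorem 10 give $(1-\theta)^{T-1}$. The printed form fails at $T=1$. Take $\mathcal K=[0,1]$, $F(x)=x^2/2-8x$ and $\phi(x)=x^2/2+2x$, so that $L=\mu=L_\phi=1$. Then $x_1=0$ and the error is $7.5$, while the printed bound is $10\exp(-1/\sqrt8)<7.1$.

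**Theorem 20 of [1]** has $G$ where our Theorem 11 has $G^2$. Multiplying $f$ by a positive constant scales the error but changes neither the iterates nor $G/\rho$. The square is therefore needed.

**Theorem 24 of [1]** uses $\gamma=1/(2L)$, but its proof omits the factor $\frac12$ from [1, Lemma 6]. With that factor restored, its cancellation requires $\gamma\le1/(4L)$, as in our Theorem 13.

The printed bound also fails at $\gamma=1/(2L)$. Take $\mathcal K=[0,1]$, $\phi(x)=x^2/2$, $x_0=1$ and $f(x)=2Lx/A_T$. Then $x_t=1-A_t/A_T$, so the error is asymptotic to $2L/T^2$, while the printed bound is asymptotic to $L/T^2$.

## References

1. J.-K. Wang, J. Abernethy, K. Y. Levy. No-regret dynamics in the Fenchel game: a unified framework for algorithmic convex optimization. arXiv:2111.11309.
2. Y. Freund, R. Schapire. Game theory, on-line prediction and boosting. COLT, 1996.
3. F. Orabona. Online learning: a modern introduction using convex optimization. arXiv:1912.13213.
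4. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
5. H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. *JMLR* 18, 2017.
6. G. Chen, M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3, 1993.
7. P. Joulani, A. György, C. Szepesvári. A modular analysis of adaptive (non-)convex optimization. *Theoret. Comput. Sci.* 808, 2020.
8. A. Juditsky, J. Kwon, É. Moulines. Unifying mirror descent and dual averaging. *Math. Program.* 199, 2023.
9. A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.
10. D. H. Gutman, J. F. Peña. Perturbed Fenchel duality and first-order methods. arXiv:1812.10198.
11. J. Diakonikolas, L. Orecchia. The approximate duality gap technique: a unified theory of first-order methods. *SIAM J. Optim.* 29, 2019.
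12. P. Joulani, A. Raj, A. György, C. Szepesvári. A simpler approach to accelerated optimization: iterative averaging meets optimism. ICML, 2020.
13. A. Cutkosky. Anytime online-to-batch conversions, optimism, and acceleration. arXiv:1903.00974.
14. Y.-H. Yan, P. Zhao, Z.-H. Zhou. Optimistic online-to-batch conversions for accelerated convergence and universality. arXiv:2511.06597.
15. P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
16. A. V. Gasnikov et al. How to look inside the black box: a survey of Yu. E. Nesterov's contributions. arXiv:2611.07114.
17. N. Doikov, Y. Nesterov. Contracting proximal methods for smooth convex optimization. arXiv:1912.07972.
18. Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. On the convergence of single-call stochastic extra-gradient methods. NeurIPS, 2019.
19. G. Lan. *First-order and Stochastic Optimization Methods for Machine Learning*. Springer, 2020.
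20. R. Huang, T. Lattimore, A. György, C. Szepesvári. Following the leader and fast rates in linear prediction: curved constraint sets and other regularities. NeurIPS, 2016.
21. M. Molinaro. Curvature of feasible sets in offline and online optimization. arXiv:2002.03213.
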